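# Counting the eigenvalues of ill-conditioned mesh and assembled pencils from a bounded number of entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial methods estimate the spectral density of a symmetric definite pencil $(A,B)$ without factorizations, but their cost grows with the condition number of $B$ and their resolution is tied to the width of the spectrum. This paper asks how much of a sparse pencil of order $n$ a randomized algorithm must read, in exact arithmetic, to count eigenvalues within $\varepsilon n$ when the coefficients have arbitrary magnitudes. Two classes are treated.

The first consists of pencils assembled from positive semidefinite elements with a bounded integer structure and bounded local conditioning, on any graph of bounded degree. We show that their entire counting function can be found, up to a factor $1+\delta$ in its argument, with a number of queries that is independent of $n$ and of the element weights. The second consists of pencils with arbitrary real entries on a large $D$-dimensional grid with a fixed number, at least $D$, of unknowns per site. For $D\ge3$ we prove that one unsmoothed count takes $\Theta(\varepsilon^{-D})$ entries and that the entire counting function takes $\Theta(\varepsilon^{-D}\log(1/\varepsilon))$. Finally, we show that removing either the factor $1+\delta$ or the integrality from the first result would imply a superlinear lower bound on linear circuits for the discrete Fourier transform.

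## 1. Introduction

Let $A$ and $B$ be real symmetric $n\times n$ matrices with $B$ positive definite, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Ax=\lambda Bx$. The *spectral density*, or density of states (DOS), places mass $1/n$ at each $\lambda_j$. What an eigensolver needs from it is usually the counting function
$$N(t)=\#\{j:\lambda_j\le t\},\tag{1.1}$$
which shows where to cut the spectrum into slices of comparable size.

Xi, Li, and Saad [24] estimate the DOS of a pencil without factoring either matrix. They scale by the diagonal of $B$, replace $B^{-1}$ and $B^{-1/2}$ by Chebyshev polynomials, and apply the kernel polynomial or Lanczos method [14]. Two conditions make this effective. First, the scaled $B$ must be well conditioned, as mass matrices are [23]. Second, the features of interest must be visible at a resolution proportional to $\lambda_n-\lambda_1$. Indeed, the worst-case Wasserstein error after $k$ products is of order $(\lambda_n-\lambda_1)/k$ for large matrices [1, 3, 17].

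The first condition fails when $B$ is a stiffness matrix or a graph Laplacian. The second fails for graded meshes and high-contrast materials, whose eigenvalues spread over many orders of magnitude. Counting methods based on inertia [5, 22] transfer the difficulty to the conditioning of $A-tB$ or to the choice of a preconditioner. This raises the question: *How much of a sparse pencil must be examined to determine $N(t)$ within $\varepsilon n$, if nothing is assumed about the sizes of its coefficients?*

We study two classes. An **assembled pencil** with parameters $d\ge2$ and $\kappa\ge1$ has the form
$$A=\sum_{e\in\mathcal A}S_e^TK_eS_e,\qquad B=\sum_{e\in\mathcal B}S_e^TK_eS_e ,\tag{1.2}$$
where $\mathcal A$ and $\mathcal B$ are disjoint sets of elements and the following hold.

- Each $S_e$ is an integer matrix with at most $d$ rows, none of them zero.
- The $m\times n$ matrix $S$ obtained by stacking all the $S_e$ has absolute row and column sums at most $d$.
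- Each $K_e$ is symmetric positive definite with condition number at most $\kappa$.

It follows that $S$ has rank $n$ and that $m\le dn$. The norms of the $K_e$ are arbitrary and may all differ. Examples are pairs of weighted Laplacians of bounded-degree graphs with added positive diagonals, and linear finite elements for scalar diffusion on shape-regular meshes with any grading and any elementwise constant coefficients. A query returns the element containing a given row of $S$, or the list of rows that involve a given unknown.

A **mesh pencil** has $b$ unknowns at each site of the grid $\{1,\dots,\ell\}^D$, so that $n=b\ell^D$. Its entries are arbitrary real numbers, subject to symmetry and $B\succ0$, except that sites $z,z'$ with $\|z-z'\|_\infty>1$ are not coupled. A query returns one entry.

The results are as follows.

1. For assembled pencils, a number of queries depending only on $d,\kappa,\varepsilon,\delta$ determines $N$ within $\varepsilon n$ at all scales simultaneously, up to a factor $1+\delta$ in $t$ (Theorem 3.1). The bound is doubly exponential in these parameters.
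2. For large mesh pencils with fixed $b\ge D\ge3$, one value of $N$ takes $\Theta(\varepsilon^{-D})$ queries and all values take $\Theta(\varepsilon^{-D}\log(1/\varepsilon))$ (Theorems 4.1 and 5.2). There is no tolerance in $t$.
3. If the first result held with $\delta=0$, or with real $S$, then the discrete Fourier transform would have no linear circuits of linear size (Theorem 5.3).

Bounds independent of $n$ are known in situations with a single scale. The Wasserstein problem for normalized adjacency matrices takes $2^{\Theta(1/\varepsilon)}$ queries [4, 13]. For sparse matrices with bounded integer entries, Lück [15] controlled the small eigenvalues through the integrality of determinants, and Elek [7] used this to estimate Betti numbers from a bounded sample. Jaikin-Zapirain [11] extended Lück's theorem to fixed complex coefficients over sofic groups. These results do not cover unboundedly many weights of unbounded range.

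Weighted least-squares problems do admit bounds that are uniform in the weights [19], and our layered projector is that of Vavasis and Ye [21]. The constants in that theory can be exponential in $n$. Section 2 uses Lück's integrality idea to obtain dimension-free bounds in the normalized Frobenius norm.

For meshes, the effect of cutting the domain on $N$ is well known [6, 12], and we combine it with multilevel Monte Carlo sampling [9, 10]. The main new point there is the matching lower bounds. They borrow from polynomial secret sharing [8, 18].

Throughout, algorithms are randomized and adaptive, know the dimensions, work with exact real numbers, and must succeed with probability at least $2/3$. We take $0<\varepsilon\le1/2$ and $0<\delta\le1$. By Sylvester's law, $N(t)$ is the number of nonpositive eigenvalues of $A-tB$. If an estimate lies in a prescribed interval with probability $3/4$, then the median of $O(\log k)$ independent runs does so at $k$ given thresholds simultaneously with probability $0.9$. We also use the quantiles $q_i=\lambda_{\lceil i\varepsilon n\rceil}$, $1\le i\le1/\varepsilon$, which satisfy
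$$N(q_i^-)<i\varepsilon n\le N(q_i).\tag{1.3}$$
An open interval with more than $3\varepsilon n$ eigenvalues contains $q_i$ and $q_{i+2}$ for some $i$.

Section 2 localizes weighted projectors, and Section 3 applies this to assembled pencils. Section 4 treats meshes. Section 5 contains the lower bounds, Section 6 the application to slicing, and Section 7 some closing remarks.

## 2. Localizing a weighted projector

If every $S_e$ merely selects coordinates, then $A+tB$ is within a factor $\kappa$ of a diagonal matrix. This is why diagonal scaling works for mass matrices. Once the $S_e$ take differences, no such bound exists: an edge much heavier than its neighbors produces a tiny eigenvalue under every diagonal scaling. We therefore work with an object that stays bounded for all weights.

In this section $S$ is an integer $m\times n$ matrix of rank $n$ with absolute row and column sums at most $d$, and $W=\operatorname{diag}(w_1,\dots,w_m)$ is any positive diagonal matrix. Let
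$$\Pi=W^{1/2}S(S^TWS)^{-1}S^TW^{1/2}$$
be the orthogonal projector onto $V=\operatorname{range}(W^{1/2}S)$. We write $S_H$ for the submatrix with rows in $H$.

### 2.1. Splitting the weights into bands

For real $y$, let $H(y)=\{i:\log w_i>y\}$ and
$$\Delta(y)=\operatorname{rank}S_{H(y)}-\sum_{i\in H(y)}\Pi_{ii}.$$

**Lemma 2.1.** *The function $\Delta$ is nonnegative, and $\int_{-\infty}^{\infty}\Delta(y)\,dy\le2n\log d$.*

*Proof.* For a set $I$ of $n$ rows, put $w^I=\prod_{i\in I}w_i$. By the Cauchy–Binet formula,
$$F(w):=\det(S^TWS)=\sum_I(\det S_I)^2w^I .$$
Draw $I$ with probability $(\det S_I)^2w^I/F(w)$. Differentiating $\log F$ with respect to $\log w_i$ gives $\Pr(i\in I)=\Pi_{ii}$. The rows in $I$ are independent, so $\Delta\ge0$.

Let $I_*$ be the basis chosen greedily in order of decreasing weight. For every $y$, the rows in $I_*\cap H(y)$ form a basis of the row space of $S_{H(y)}$. By Jensen's inequality,
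$$\int\Delta\,dy=\mathbb E\int\big(|I_*\cap H(y)|-|I\cap H(y)|\big)\,dy=\mathbb E\log\frac{w^{I_*}}{w^I}\le\log\frac{w^{I_*}\det(S^TS)}{F(w)}.$$
Since $\det S_{I_*}$ is a nonzero integer, $F(w)\ge w^{I_*}$. Since $\|S\|_2\le d$, we have $\det(S^TS)\le d^{2n}$. ∎

Fix $\Lambda>0$, draw $\omega$ uniformly from $[0,\Lambda)$, and set $y_j=\omega+j\Lambda$ for $j\in\mathbb Z$. Write $H_j=H(y_j)$, and call $E_j=H_j\setminus H_{j+1}$ the $j$th *band*. The *reduced weight* of a row $i\in E_j$ is $\hat w_i=w_ie^{-y_j}\in(1,e^\Lambda]$. Put $\hat S=\operatorname{diag}(\hat w_i)^{1/2}S$ and
$$V^\circ=\bigoplus_j\hat S_{E_j}\big(\ker S_{H_{j+1}}\big),$$
where the $j$th summand occupies the coordinates in $E_j$. The *layered projector* $\Pi^\circ$ is the orthogonal projector onto $V^\circ$.

**Lemma 2.2.** *We have $\mathbb E\|\Pi-\Pi^\circ\|_F^2\le4n\log d/\Lambda$.*

*Proof.* Let $V_j$ consist of the vectors of $V$ that vanish on $H_{j+1}$, and let $\Pi_j$ be the orthogonal projector onto $V_j$. The $j$th summand of $V^\circ$ is the restriction of $V_j$ to $E_j$. Its dimension is $\dim V_j-\dim V_{j-1}$, so $\dim V^\circ=n$.

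Let $Q_j$ project onto the coordinates outside $H_j$. If $v\in V_j$, then $v-Q_jv\in V^\circ$, so $\operatorname{dist}(v,V^\circ)\le\|Q_jv\|$. Therefore
$$\operatorname{tr}\big[(I-\Pi^\circ)(\Pi_j-\Pi_{j-1})\big]\le\operatorname{tr}\big[Q_j(\Pi-\Pi_{j-1})\big]=n-\sum_{i\in H_j}\Pi_{ii}-\dim V_{j-1}=\Delta(y_j).$$
The last step uses $\dim V_{j-1}=n-\operatorname{rank}S_{H_j}$. Summing over $j$ gives
$$\|\Pi-\Pi^\circ\|_F^2=2\operatorname{tr}[(I-\Pi^\circ)\Pi]\le2\sum_j\Delta(y_j).$$
The expectation of the last sum is $\Lambda^{-1}\int\Delta$, and Lemma 2.1 applies. ∎

### 2.2. Approximating the layered projector by polynomials

There may be as many bands as rows, so errors cannot be bounded band by band and then added. Instead, a single determinant will control all the bands together.

Set $\Gamma=d^2e^\Lambda$, so that $\|\hat S\|_2^2\le\Gamma$. For $\tau\ge0$, define the symmetric matrix $G(\tau)=\bigoplus_jG_j(\tau)$ by
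$$x^TG_j(\tau)x=\min_{x'}\ \big\|\hat S_{E_j}^Tx+\hat S_{H_{j+1}}^Tx'\big\|^2+\tau\big(\|x\|^2+\|x'\|^2\big).$$
Clearly $G(\tau)\succeq G(0)+\tau I$. For $\tau>0$, the $G_j(\tau)$ are the pivots of block elimination on $\hat S\hat S^T+\tau I$, with the heaviest band first. Hence, for $0<\tau\le1$,
$$\det G(\tau)=\det(\hat S\hat S^T+\tau I)\le\tau^{m-n}(2\Gamma)^n,\tag{2.1}$$
and
$$G_j(\tau)^{-1}=\Big[\big(\hat S_{H_j}\hat S_{H_j}^T+\tau I\big)^{-1}\Big]_{E_j,E_j}.\tag{2.2}$$

**Lemma 2.3.** *For $0<\sigma<1$, the matrix $\tilde\Pi=\big(I+\sigma G(\sigma^2)^{-1}\big)^{-1}$ satisfies*
$$\|\tilde\Pi-\Pi^\circ\|_F^2\le\frac{6n\log(2\Gamma)}{\log(1/\sigma)}+2m\sqrt\sigma .$$

*Proof.* The block $G_j(0)$ is the Gram matrix of the rows of $\hat S_{E_j}$ after projection onto $\ker S_{H_{j+1}}$. Thus $G(0)$ has range $V^\circ$, and its nonzero eigenvalues $\mu_1\ge\dots\ge\mu_n$ are at most $\Gamma$.

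The rows in $I_*\cap H_{j+1}$ span the row space of $S_{H_{j+1}}$. By Gram–Schmidt, the principal minor of $G(0)$ on $I_*$ therefore equals $(\det\hat S_{I_*})^2\ge1$. Since $\prod\mu_i$ is the sum of all principal minors of order $n$, we obtain $\prod\mu_i\ge1$.

Let $\nu_1\ge\dots\ge\nu_m$ be the eigenvalues of $G(\sigma^2)$. Then $\nu_i\ge\sigma^2$ for all $i$, and $\nu_i\ge\mu_i$ for $i\le n$. With (2.1), this gives two sums of nonnegative terms:
$$\sum_{i\le n}\log\frac\Gamma{\mu_i}\le n\log\Gamma,\qquad\sum_{i>n}\log\frac{\nu_i}{\sigma^2}\le n\log(2\Gamma).$$
Put $k=2n\log(2\Gamma)/\log(1/\sigma)$. At most $k$ of the $\mu_i$ are below $\sigma^{1/2}$, and at most $k$ of the $\nu_i$ with $i>n$ exceed $\sigma^{3/2}$. Consequently,
$$\operatorname{tr}\tilde\Pi=\sum_i\frac{\nu_i}{\nu_i+\sigma}\le n+k+(m-n)\sqrt\sigma .$$
Matrix inversion reverses order, so $\tilde\Pi\succeq G(0)(G(0)+\sigma I)^{-1}$. Hence
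$$n-\operatorname{tr}(\tilde\Pi\Pi^\circ)\le\sum_{i\le n}\frac\sigma{\mu_i+\sigma}\le k+n\sqrt\sigma .$$
Finally, $0\preceq\tilde\Pi\preceq I$ implies
$$\|\tilde\Pi-\Pi^\circ\|_F^2\le(\operatorname{tr}\tilde\Pi-n)+2\big(n-\operatorname{tr}(\tilde\Pi\Pi^\circ)\big)\le3k+2m\sqrt\sigma .\qquad∎$$

Call two rows of $S$ adjacent if they have nonzeros in a common column.

**Theorem 2.4.** *Let $0<\gamma<1$ and $\Lambda=36\gamma^{-1}\log d$. There are a radius $r=d^{O(1/\gamma^2)}$ and a symmetric matrix $P=P(\omega)$ such that*
$$0\preceq P\preceq I,\qquad\mathbb E\|\Pi-P\|_F^2\le\gamma m .$$
*Column $i$ of $P$ vanishes outside the ball of radius $r$ around row $i$. It is determined by the rows of $S$ in that ball, their reduced weights, and the relative order of their bands.*

*Proof.* Take $\sigma=(2\Gamma)^{-54/\gamma}$. If a symmetric $X$ has spectrum in $[a,a']$ with $a>0$, then the truncated Neumann series $\frac1{a'}\sum_{i<k}(I-X/a')^i$ lies between $0$ and $X^{-1}$. Its error is at most $a^{-1}(1-a/a')^k$.

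Apply this to each inverse in (2.2), with $\tau=\sigma^2$, interval $[\sigma^2,2\Gamma]$ and error $\sigma$. The direct sum of the resulting blocks is a matrix $Z$ with $0\preceq Z\preceq\sigma^{-2}I$ and $\|Z-G(\sigma^2)^{-1}\|_2\le\sigma$. Apply the series again to $I+\sigma Z$, with interval $[1,1+1/\sigma]$ and error $\sigma$, and call the result $P$. Then $0\preceq P\preceq I$ and $\|P-\tilde\Pi\|_2\le2\sigma$.

Both degrees are $\sigma^{-O(1)}=d^{O(1/\gamma^2)}$, and we let $r$ be their product. An entry of $Z$ is a sum over walks that start and end in one band and never visit a lighter one. This proves the locality statement. By Lemmas 2.2 and 2.3,
$$\mathbb E\|\Pi-P\|_F^2\le3\Big(\frac{\gamma n}9+\frac{\gamma n}9+2m\sqrt\sigma+4m\sigma^2\Big)\le\gamma m,$$
where we used $\sqrt\sigma\le e^{-27/\gamma}\le\gamma/54$. ∎

In particular, the leverage scores $\Pi_{ii}$ can be computed in mean square from neighborhoods whose radius does not depend on the weights.

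## 3. The counting function of an assembled pencil

Fix $t>0$. Give each row of element $e$ the weight $\lambda_{\min}(K_e)$ if $e\in\mathcal A$, and $t\lambda_{\min}(K_e)$ if $e\in\mathcal B$. Let $J$ be block diagonal with blocks $\pm K_e/\lambda_{\min}(K_e)$, using the plus sign on $\mathcal A$ and the minus sign on $\mathcal B$. Then $J$ is independent of $t$, and $\|J\|_2\le\kappa$. For $v=W^{1/2}Su$,
$$u^T(A-tB)u=v^TJv,\qquad u^T(A+tB)u\ge\|v\|^2 .$$

The first identity shows that $\Pi J\Pi$ has at most $N(t)$ negative eigenvalues. If $u$ is a combination of eigenvectors with eigenvalues at most $t/(1+\delta)$, then
$$v^TJv\le-\frac\delta{2+\delta}\,u^T(A+tB)u\le-\frac\delta3\|v\|^2 .$$
Let $f$ equal $1$ on $(-\infty,-\delta/3]$, vanish on $[0,\infty)$, and be linear in between. By the min-max principle,
$$N\big(t/(1+\delta)\big)\le\operatorname{tr}f(\Pi J\Pi)\le N(t).\tag{3.1}$$
This leads to Algorithm 1, in which rows of the same element also count as adjacent.

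> **Algorithm 1.** Local estimate for an assembled pencil.
>
> 1. Set $\gamma=(\varepsilon\delta/(200\kappa d))^2$. Take $\Lambda$ and $r$ from Theorem 2.4, and draw $\omega$.
> 2. Choose a polynomial $\tilde f$ with $|\tilde f-f|\le\varepsilon/(4d)$ on $[-\kappa,\kappa]$. By Jackson's theorem, degree $O(\kappa d/(\varepsilon\delta))$ suffices.
> 3. Draw $\lceil128d^2/\varepsilon^2\rceil$ rows independently and uniformly. Read the ball of radius $(2r+1)\deg\tilde f$ around each.
> 4. Return $\hat N(t)$, equal to $m$ times the average of $[\tilde f(PJP)]_{ii}$ over these rows.

The queries do not depend on $t$, so one run defines $\hat N(t)$ for every $t>0$.

**Theorem 3.1.** *For assembled pencils, there is an algorithm that makes at most $\exp\big(d^{\,O((\kappa d/(\varepsilon\delta))^4)}\big)$ queries and returns a step function $\tilde N$ such that, with probability at least $2/3$,*
$$N\big(t/(1+\delta)\big)-\varepsilon n\le\tilde N(t)\le N\big((1+\delta)t\big)+\varepsilon n\qquad\text{for all }t>0.\tag{3.2}$$

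*Proof.* *One threshold.* The function $f$ is $(3/\delta)$-Lipschitz. By the Hoffman–Wielandt inequality,
$$|\operatorname{tr}f(\Pi J\Pi)-\operatorname{tr}f(PJP)|\le\frac{6\kappa\sqrt m}\delta\|\Pi-P\|_F .$$
The expectation of the right side is at most $6\kappa\sqrt\gamma\,m/\delta\le0.03\,\varepsilon n$. It therefore exceeds $\varepsilon n/4$ with probability at most $0.12$.

Replacing $f$ by $\tilde f$ changes the trace by at most $\varepsilon n/4$. Since $|\tilde f|\le2$, Chebyshev's inequality bounds the sampling error by $\varepsilon n/2$, except with probability $1/8$. By (3.1), with probability at least $3/4$,
$$N\big(t/(1+\delta)\big)-\varepsilon n\le\hat N(t)\le N(t)+\varepsilon n.\tag{3.3}$$

*Locating the spectrum.* Distances between thresholds are now measured on the logarithmic scale. For each positive quantile $q_i$, let $t_i^-$ be the largest integer power of $e^\Lambda$ below $q_i$, and let $t_i^+$ be the smallest one that is at least $2q_i$. Both are within $2\Lambda$ of $q_i$. Let $\hat N$ be the median of $O(\log(1/\varepsilon))$ runs. With probability $0.9$, (3.3) holds at all these points. The algorithm does not need to know them.

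Call a number *critical* if it equals $1$, or equals $\lambda_{\min}(K_e)/\lambda_{\min}(K_{e'})$ for elements $e\in\mathcal A$ and $e'\in\mathcal B$ that were read. Suppose that $t<t'$ are integer powers of $e^\Lambda$, and that $[t,t']$ is at distance more than $\Lambda$ from every critical number. Passing from $t$ to $t'$ leaves all reduced weights unchanged and shifts the bands of all rows from $\mathcal B$ by the same integer. Among the rows read, no row from $\mathcal A$ shares a band with a row from $\mathcal B$, and their order does not change. By Theorem 2.4, $\hat N(t)=\hat N(t')$.

Let $\Omega$ be the set of points at distance more than $3\Lambda$ from every critical number. If one component of $\Omega$ contained $q_i$ and $q_{i+2}$, we would have $\hat N(t_i^-)=\hat N(t_{i+2}^+)$. However, (1.3) and (3.3) give
$$\hat N(t_i^-)<(i+1)\varepsilon n\le\hat N(t_{i+2}^+).$$
So each component of $\Omega$ holds at most $3\varepsilon n$ eigenvalues.

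*All thresholds.* Let $\mathcal T$ consist of the integer powers of $1+\delta$ within $4\Lambda$ of a critical number. Use $O(\log|\mathcal T|)$ fresh runs to obtain (3.3) on all of $\mathcal T$ with probability $0.9$.

Given $t$, let $t'$ be the first power of $1+\delta$ with $t'\ge t$. If $t'\in\mathcal T$, return the estimate at $t'$, which satisfies (3.2). Otherwise, return the estimate at the point $t''\in\mathcal T$ nearest to $t'$. Since $2\log(1+\delta)<\Lambda$, the points $t$, $t''$ and $t''/(1+\delta)$ lie in one component of $\Omega$. The estimate is then within $4\varepsilon n$ of $N(t)$.

Replace $\varepsilon$ by $\varepsilon/4$ throughout. The query bound follows because each row has at most $d^2+d$ neighbors. ∎

## 4. The multilevel method for mesh pencils

On a mesh, no arithmetic structure and no tolerance in $t$ are needed. In this section and in Section 5.2, implied constants depend only on $D$ and $b$.

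Let $j_*$ be the smallest integer with $2^{j_*}\ge10D2^D/\varepsilon$. If $\ell<2^{j_*}$, we read the whole pencil. Otherwise, extend the grid by empty sites to a side $\ell'\le2\ell$ divisible by $2^{j_*}$. For $0\le j\le j_*$, tile it by dyadic cubes of side $2^j$.

Let $N_Q$ be the counting function of the principal subpencil on a cube $Q$. Put $Y_Q=N_Q$ at level $0$. At higher levels, put
$$Y_Q=N_Q-\sum_{Q'\text{ a child of }Q}N_{Q'} .$$

> **Algorithm 2.** Multilevel estimate for a mesh pencil.
>
> 1. Set $s_j=\lceil2^{5(j_*-j)/2}\rceil$ if $D\ge3$, and $s_j=(j_*+1)4^{j_*-j}$ if $D=2$.
> 2. For each $j$, draw $s_j$ cubes of level $j$ independently and uniformly. Read them, and compute the average $\bar Y_j$ of their functions $Y_Q$.
> 3. Return $\hat N=\sum_j(\ell'/2^j)^D\,\bar Y_j$.

The only eigenvalue problems solved have order $O(\varepsilon^{-D})$.

**Theorem 4.1.** *For mesh pencils with $D\ge3$, a given value $N(t)$ can be estimated within $\varepsilon n$ with $O(\varepsilon^{-D})$ queries. A step function $\tilde N$ with $\sup_t|\tilde N(t)-N(t)|\le\varepsilon n$ can be found with $O(\varepsilon^{-D}\log(1/\varepsilon))$ queries. For $D=2$, both bounds hold with an extra factor $\log^2(1/\varepsilon)$.*

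*Proof.* Deleting the couplings between the children of $Q$ changes $A-tB$ only on sites next to the $D$ midplanes of $Q$. A symmetric perturbation of rank $k$ changes the number of nonpositive eigenvalues, and also the number of negative ones, by at most $k$. Thus $|Y_Q|\le2Db\,2^{j(D-1)}$ at level $j$.

Put $\eta=2Db(\ell')^D2^{-j_*}\le\varepsilon n/5$. The expectation of $\hat N$ telescopes to the sum of $N_Q$ over the largest cubes. By the same rank argument, this sum is within $\eta$ of $N$. Moreover,
$$\operatorname{Var}\hat N(t)\le\eta^2\sum_j\frac{4^{j_*-j}}{s_j}\le4\eta^2 .$$
Hence $|\hat N(t)-N(t)|\le5\eta\le\varepsilon n$ with probability at least $3/4$, and the same is true of left limits. The number of queries is $O(\sum_js_j2^{jD})$. This is $O(2^{j_*D})$ for $D\ge3$ and $O(j_*^24^{j_*})$ for $D=2$.

For the uniform estimate, take the median of $O(\log(1/\varepsilon))$ runs. With probability $0.9$, it is accurate at every $q_i$ and $q_i^-$. It is constant on each gap of the set $\mathcal T$ of all computed local eigenvalues, and $|\mathcal T|=\varepsilon^{-O(1)}$. By (1.3), no gap contains both $q_i$ and $q_{i+2}$, so each gap holds at most $3\varepsilon n$ eigenvalues.

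With $O(\log(1/\varepsilon))$ fresh runs, estimate $N$ at each point of $\mathcal T$ and at one point in each gap. Extending these values by constants on the gaps gives error at most $4\varepsilon n$. Replace $\varepsilon$ by $\varepsilon/4$. ∎

## 5. Lower bounds

The hard examples confine the unknowns to a large space of polynomials. Products of such polynomials have few zeros. As a result, a diagonal matrix can look like pure noise on every small set of coordinates and still act on that space as a prescribed scalar.

### 5.1. Hiding a label in a diagonal

**Lemma 5.1.** *Let $\mathcal C$ be a subspace of a real coordinate space in which every nonzero vector has more than $k_0\ge1$ nonzero entries. Let $a_s$ be vectors indexed by a finite set of labels. Consider finitely many vectors*
$$x^{(i)}=a_{s_i}+\rho\,\xi^{(i)},$$
*where the $\xi^{(i)}$ are independent standard Gaussian vectors in $\mathcal C^\perp$.*

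*Any algorithm that reads at most $q$ coordinates in total can be simulated by one that learns at most $q/(k_0+1)$ of the labels $s_i$ and nothing else. The total variation error tends to zero as $\rho\to\infty$, uniformly over labels and algorithms.*

*Proof.* If $|I|\le k_0$, the restriction map $\mathcal C^\perp\to\mathbb R^I$ is onto, since otherwise $\mathcal C$ would contain a nonzero vector supported on $I$. Thus $\xi_I$ has a nonsingular covariance matrix $\Sigma_I$.

The simulator answers the first $k_0$ distinct queries to $x^{(i)}$ according to the law of $\rho\xi^{(i)}$. If there is a further query, it asks for $s_i$ and continues with the true conditional law given the previous answers.

The density of the simulated transcript with respect to the true one is a product over $i$ of factors
$$\exp\Big(-\rho^{-1}a_I^T\Sigma_I^{-1}\xi_I-\tfrac12\rho^{-2}a_I^T\Sigma_I^{-1}a_I\Big).$$
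Here $a=a_{s_i}$, $\xi=\xi^{(i)}$, and $I$ is the set of coordinates answered without knowledge of $s_i$. There are finitely many choices of $i$, $I$ and $s_i$, and each factor tends to $1$ almost surely. The total variation distance is the expectation of $(1-\text{density})_+$, so bounded convergence gives the claim. ∎

### 5.2. An example on a mesh

**Theorem 5.2.** *Let $b\ge D\ge2$, let $\varepsilon$ be sufficiently small, and let $\ell\ge\varepsilon^{-2}$. In the worst case over mesh pencils and thresholds, estimating one value $N(t)$ within $\varepsilon n$ requires $\Omega(\varepsilon^{-D})$ queries. Estimating $N$ uniformly within $\varepsilon n$ requires $\Omega(\varepsilon^{-D}\log(1/\varepsilon))$ queries.*

*Proof.* Let $L$ be the largest multiple of $8$ with $16b8^DL\le1/\varepsilon$, and set $k=L/4$ and $p=L/8$. We first build a pencil on one cube of side $L$ that stores $p$ signs. Its sites are $(z,h)$, with $z\in\{1,\dots,L\}^{D-1}$ and $1\le h\le L$.

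*Constraints.* Each site carries an unknown $\psi(z,h)$. For each direction $1\le i<D$, introduce a table of differences
$$g_i(z,h)=g_i(z+e_i,h-1)-g_i(z,h-1),\qquad1\le h\le k,\quad z_i\le L-h .$$
Here $g_i(z,0)$ stands for $\psi(z,1)$, and $g_i(z,k)$ stands for $0$. Every other $g_i(z,h)$ is an auxiliary unknown placed at the site $(z,h+1)$.

Let $C$ be the matrix of these equations. Then $C^TC$ couples only neighboring sites, and each site has at most $D$ unknowns. On $\ker C$, the auxiliary unknowns are determined by $\psi$. The only restriction on $\psi$ is $\psi(\cdot,1)\in U$, where $U$ is the space of polynomials of degree less than $k$ in each variable. Its dimension is $k^{D-1}$.

*Unperturbed spectrum.* Let $T=\operatorname{tridiag}(-1,2,-1)$ have order $L$. Denote its eigenvalues by $\theta_j$ and its unit eigenvectors by $\varphi_j(h)\propto\sin(\pi jh/(L+1))$. The admissible $\psi$ form the space
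$$\mathcal K=(U\otimes\mathbb R^L)\oplus\big(U^\perp\otimes\{\varphi:\varphi(1)=0\}\big).$$
By strict interlacing, $T$ shares no eigenvalue with the submatrix obtained by deleting its first row and column. Hence the compression of $I\otimes T$ to $\mathcal K$ has eigenspace exactly $U\otimes\varphi_j$ at $\theta_j$.

*Storing the signs.* With products taken entrywise, let
$$\mathcal C=\operatorname{span}\{(uu')\otimes\varphi_j^2:\ u,u'\in U,\ j\le p\}.$$
For fixed $z$, an element of $\mathcal C$ is a trigonometric polynomial of degree at most $p$ in $2\pi h/(L+1)$. If nonzero, it has at most $L/4$ zeros. For fixed $h$, it has degree less than $L/2$ in each $z_i$. If nonzero, it is nonzero at no fewer than $(L/2)^{D-1}$ points. Thus Lemma 5.1 applies with $k_0=(L/2)^D$.

The vectors $\varphi_1^2,\dots,\varphi_p^2$ are linearly independent. For each $s\in\{\pm1\}^p$, choose $a_s$, depending only on $h$, with $\sum_ha_s(h)\varphi_j(h)^2=s_j$ for $j\le p$. Put $x=a_s+\rho\xi$, with $\xi$ standard Gaussian in $\mathcal C^\perp$. The compression of $\operatorname{diag}(x)$ to $U\otimes\varphi_j$ is then exactly $s_jI$.

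Define $A$ and $B$ on the cube by the respective quadratic forms
$$\psi^T\big(I\otimes T+\alpha\operatorname{diag}(x)\big)\psi+\Theta\|C(\psi,g)\|^2\qquad\text{and}\qquad\|\psi\|^2+\beta\|g\|^2 .$$
Fix $x$ and $j\le p$. For all sufficiently small $\alpha>0$, first-order perturbation theory shows that the form $I\otimes T-\theta_jI+\alpha\operatorname{diag}(x)$ is nonsingular on $\mathcal K$. Its negative index is
$$c_j+k^{D-1}\mathbf 1[s_j=-1],\tag{5.1}$$
where $c_j$ does not depend on $x$. For small $\beta>0$, the same holds for $A-\theta_jB$ on $\ker C$.

For large $\Theta$, it holds on the whole space. Indeed, the block on $(\ker C)^\perp$ becomes positive definite, and its Schur complement tends to the form on $\ker C$.

*Filling the grid.* Place $\nu=\lfloor\ell/L\rfloor^D$ uncoupled cubes in the grid, each with its own label and independent noise. On unused unknowns, let $A$ and $B$ be the identity. Choose $\rho$ so that the error in Lemma 5.1 is at most $0.01$. Then choose $\alpha$, $\beta$ and $\Theta$, in that order, so that for all labels (5.1) holds in every cube and for every $j\le p$ with probability at least $0.99$.

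On this event, $N(\theta_j)$ equals a known constant plus $\nu k^{D-1}\pi_j$, where $\pi_j$ is the fraction of cubes with $s_j=-1$. Since
$$\nu k^{D-1}\ge\frac n{b8^DL}\ge16\varepsilon n,$$
an estimate of $N(\theta_j)$ determines $\pi_j$ within $1/16$.

*One count.* An estimate of $N(\theta_1)$ distinguishes the case in which all signs are $+1$ from the case in which all are $-1$. With at most $k_0$ queries, the simulator learns no label. So more than $k_0=\Omega(\varepsilon^{-D})$ queries are needed.

*All counts.* Compare two distributions of labels. In the first, all signs are independent and uniform. In the second, one uniformly chosen $j\le p$ has $s_j=-1$ in every cube, and the other signs are as before.

Under the first distribution, $\max_j\pi_j\le3/4$ except with probability $pe^{-\nu/8}\le0.01$. Under the second, $\max_j\pi_j=1$. A uniform estimate of $N$ therefore lets the simulator distinguish them with error probability at most $1/3+0.03$ in each case. The total variation distance between its two views must then exceed $1/4$.

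Suppose the simulator learns at most $w$ labels. The cubes are exchangeable, so its information is a $w\times p$ array of signs. The likelihood ratio is $2^w/p$ times the number of columns consisting entirely of $-1$. Under the first distribution, this ratio has variance $(2^w-1)/p$. The total variation distance is thus at most $\frac12\sqrt{2^w/p}$, which forces $w>\log_2p-2$. The number of queries is at least $k_0(\log_2p-2)$. ∎

These examples use real entries of widely varying magnitude and eigenvalues very close to the thresholds. The theorem makes no claim about smoothed densities of well-conditioned pencils.

### 5.3. An example from the Fourier transform

A linear circuit is a sequence of gates, each forming a complex linear combination of two inputs or earlier gates. Let $\mathsf L(\nu)$ be the least number of gates needed for the discrete Fourier transform of order $\nu$. The fast Fourier transform gives $\mathsf L(\nu)=O(\nu\log\nu)$, and Morgenstern [16] proved a matching lower bound when the constants are bounded. With unrestricted constants, whether $\mathsf L(\nu)/\nu\to\infty$ is a long-standing question [20] that remains open to our knowledge.

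**Theorem 5.3.** *There are absolute constants $c>0$ and $d$ such that, for every $\nu\ge8$, each of the following tasks requires more than $\lfloor\nu/4\rfloor$ queries in the worst case at accuracy $\varepsilon=c\nu/\mathsf L(\nu)$:*

1. *estimating $N(1)$ within $\varepsilon n$ for assembled pencils with parameters $d$ and $\kappa=1$;*
2. *satisfying (3.2) at $t=1$, with $\delta=1$, for pencils (1.2) with scalar $K_e$ and a real matrix $S$ that has at most $d$ nonzeros in each row and column.*

*Hence both tasks require $2^{\Omega(1/\varepsilon)}$ queries. If either can be done with a number of queries depending only on $\varepsilon$, then $\mathsf L(\nu)/\nu\to\infty$.*

*Proof.* Let $U\subset\mathbb R^\nu$ consist of the real trigonometric polynomials of degree at most $\lfloor\nu/8\rfloor$, sampled at $\nu$ equally spaced points. Then $\dim U\ge\nu/8$. Let $\mathcal C$ be the span of products of two elements of $U$. Its nonzero elements have at most $\nu/2$ zeros, so Lemma 5.1 applies with $k_0=\lfloor\nu/4\rfloor$.

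A real vector belongs to $U$ exactly when certain outputs of the transform vanish. Take an optimal circuit, and introduce unknowns for the real inputs and for the real and imaginary parts of its gates. Replace repeated uses of a value by a chain of copies. The gate, copy and output equations form a matrix $C$ with $O(\mathsf L(\nu))$ rows and columns, each containing $O(1)$ nonzeros. Restriction to the inputs identifies $\ker C$ with $U$.

For $s\in\{0,1\}$, let $X$ be diagonal, equal to $s\mathbf 1+\rho\xi$ on the inputs and zero elsewhere, with $\xi$ standard Gaussian in $\mathcal C^\perp$. On $\ker C$, its quadratic form is $s\|u\|^2$, where $u$ is the input vector. Set
$$M=\begin{pmatrix}X&C^T\\C&0\end{pmatrix}.$$
The positive and negative indices of such a matrix equal $\operatorname{rank}C$ plus the corresponding indices of $X$ on $\ker C$ [2]. Therefore both the nullity of $M$ and its number of nonpositive eigenvalues change by $\dim U$ when $s$ changes. The order of $M$ is $n=O(\mathsf L(\nu))$, so $\dim U>2\varepsilon n$ if $c$ is small.

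For the first task, write
$$M=\sum_{i<j,\ M_{ij}\ne0}(-M_{ij})(e_i-e_j)(e_i-e_j)^T+\sum_i\Big(\sum_jM_{ij}\Big)e_ie_i^T .$$
Give a term with coefficient $a$ the weight $1+\max(a,0)$ in $A$ and $1+\max(-a,0)$ in $B$. This defines an assembled pencil with $A-B=M$.

For the second task, let $A=M^TM$, with the rows of $M$ as elements, and let $B=\beta I$. If $\beta$ is small enough, all nonzero eigenvalues exceed $2$ with probability $0.99$. Then $N(1/2)=N(2)$ is the nullity of $M$.

In both cases, a correct answer reveals $s$, while a query reveals at most one random entry of $X$. Lemma 5.1 gives the lower bound. The bound $\mathsf L(\nu)=O(\nu\log\nu)$ then yields $2^{\Omega(1/\varepsilon)}$. If $\mathsf L(\nu)/\nu$ were bounded along a subsequence, one fixed $\varepsilon$ would require arbitrarily many queries. ∎

## 6. Application: Slicing the spectrum

Suppose that $n_s$ slices are wanted and that $\varepsilon<1/n_s$. Given $\tilde N$, define
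$$t_i=\inf\{t:\tilde N(t)\ge in/n_s\},\qquad1\le i<n_s,$$
and set $t_0=-\infty$ and $t_{n_s}=\infty$.

For a mesh pencil, Theorem 4.1 and the right continuity of $N$ give
$$N(t_i^-)\le in/n_s+\varepsilon n,\qquad N(t_i)\ge in/n_s-\varepsilon n .$$
Each open slice $(t_{i-1},t_i)$ therefore holds at most $n/n_s+2\varepsilon n$ eigenvalues, however tightly they cluster. Eigenvalues equal to a cut point are left out of this count, since no slicing can divide a multiple eigenvalue.

For an assembled pencil, take the infimum over $t>0$. The same argument with (3.2) gives this bound for each interval $\big((1+\delta)t_{i-1},\ t_i/(1+\delta)\big)$. Neither procedure needs estimates of the extreme eigenvalues of $B$ or of the pencil.

## 7. Conclusion

For the two classes considered, the amount of data needed to count eigenvalues is independent of the dimension and of the global conditioning. On meshes of dimension at least three, with at least as many unknowns per site as dimensions, that amount is determined up to constant factors, both for one count and for the whole counting function. For assembled pencils on general graphs, Theorem 2.4 plays the role that diagonal scaling plays for mass matrices.

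The results are theoretical, and the bound in Theorem 3.1 is far too large for computation. It would be useful to know whether a single exponential suffices. A factor $\log^2(1/\varepsilon)$ separates our bounds for two-dimensional meshes. We also leave undecided whether unsmoothed counts for arbitrary sparse real pencils can be obtained with boundedly many queries. By Theorem 5.3, a positive answer would give a superlinear lower bound for the Fourier transform.
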